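# The cost of stepwise identification in directed acyclic networks with few parallel paths

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many additional excitations and measurements are needed when the modules of a Directed Acyclic Graph (DAG) must be computed in small steps. A valid Excitation and Measurement Pattern (EMP) has *width* at most $k$ if the modules can be found one after another, each from those already found and at most $k$ input-output transfer functions. The recent decomposition algorithm of Mapurunga, Gevers and Bazanella has width at most three. We compare the smallest EMP of width at most $k$ with a minimal EMP. For DAGs with degrees at most $\Delta$ and at most two paths between any two nodes, the worst-case ratio has three regimes as $\Delta\to\infty$. It tends to $2$ if $k\ll\log\Delta$, to $3/2$ if $\log\Delta\ll k\ll\log^3\Delta$, and to $1$ if $k\gg\log^3\Delta$. With three paths, there are DAGs with $n$ nodes and degrees at most nine for which the ratio exceeds $1+c$ even at width $cn$, where $c>0$ is an absolute constant.

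## 1 Introduction

A dynamical network consists of node signals connected by transfer functions, called modules [2]. When the topology is known, identifiability of the modules depends on which nodes are excited and which are measured. Path conditions are available when all nodes are excited [3]. In general, every node needs at least one signal [4], and certain nodes must be excited or must be measured [5]. A minimal EMP on $n$ nodes therefore has between $n$ and $2n$ signals.

Existing design methods for DAGs work piece by piece. Cheng et al. [7] give an iterative test and a covering by trees. Mapurunga, Gevers and Bazanella [1] cover a DAG by Induced Trees (ITs) and by Parallel Paths Networks (PPNs) with two paths, building on [6]. They report that their EMPs are small in practice, and make no claim of minimality. To our knowledge, no earlier work determines how close to minimal a method of this kind can come.

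We address this question through the *width* of an EMP, which is the number of input-output transfer functions that must be consulted to find the next module. Modules already found may be used freely, but no other quantity is carried from one step to the next. The algorithm of [1] has width at most three. A decomposition into pieces with at most $k$ edges has width at most $k$, whatever the shape of the pieces.

The natural class to examine consists of the DAGs with at most two paths between any two nodes, where the 2-path PPNs of [1] are the only parallel structures. For this class we obtain matching upper and lower bounds, and we show that a third path changes the answer. The table gives the worst ratio between the smallest EMP of width at most $k$ and a minimal EMP, over DAGs with degrees at most $\Delta$. Limits are for $\Delta\to\infty$.

| Paths between two nodes | Width | Worst ratio |
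|---|---|---|
| at most 1 | $k\ge3$ | $1$ |
| at most 2 | $k\ll\log\Delta$ | tends to $2$ |
| at most 2 | $\log\Delta\ll k\ll\log^3\Delta$ | tends to $3/2$ |
| at most 2 | $k\gg\log^3\Delta$ | tends to $1$ |
| at most 3, with $\Delta\ge9$ | any $k$ | at least $1+c$ |

The first row is essentially contained in [1]; the others are the contribution of this paper. In particular, no refinement of [1] with steps of bounded size can guarantee a ratio below the trivial value $2$, even on DAGs with two paths.

Several of our tools are borrowed. Gradient tests for network identifiability are due to Legat and Hendrickx [8], and width is modelled on the notion of the same name in proof complexity [9]. Solving equations with two unknowns along a spanning tree is classical [10]. The random placement in Section 5 follows Erdős and Hajnal [11], and the maximality argument in Section 6 adapts the closure method of Alekhnovich and Razborov [12].

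Section 2 fixes the notation. Section 3 defines width and states the main theorem. Sections 4 and 5 prove the upper and lower bounds for two paths, and Section 6 treats three paths. Section 7 gives a tutorial example and Section 8 concludes.

## 2 Definitions, Notations and Preliminaries

We use the model of [1]:
$$w=Gw+Br,\qquad y=Cw,\qquad T=(I-G)^{-1},\qquad M=CTB .$$
The digraph $(\mathcal V,\mathcal E)$ of $G$ is a connected DAG with $n\ge2$ nodes. The edge $e=(i,j)$ has tail $i$, head $j$ and module $g_e=G_{ji}$. The function $T_{ji}$ is the sum, over all paths from $i$ to $j$, of the product of the modules on the path.

An EMP is a pair $(\mathcal B,\mathcal C)$ of sets of excited and measured nodes, and its cardinality is $|\mathcal B|+|\mathcal C|$. An *entry* is an element $T_{cb}$ of $M$, with $b\in\mathcal B$ and $c\in\mathcal C$. To *double* a node is to make it both excited and measured.

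An EMP is *valid* if $G$ is generically identifiable in the sense of [1,3]. That is, for every rational parametrization and almost all parameter values, no other network matrix consistent with the digraph gives the same $M$. Each module carries its own free gain. Since modules need only be proper, constant real gains form one such parametrization. We write $\nu^*$ for the least cardinality of a valid EMP.

A *dource* is a node with an out-neighbor that receives an edge from all in-neighbors of the node. A *dink* is a dource of the reversed digraph.

**Proposition 2.1** [4,5]. *A valid EMP excites all sources and dources, measures all sinks and dinks, and satisfies $\mathcal B\cup\mathcal C=\mathcal V$. In particular, $\nu^*\ge n$.*

A *$p$-path DAG* has at most $p$ paths from any node to any other. A DAG has *degree at most $\Delta$* if all its in-degrees and out-degrees are at most $\Delta$.

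We regard the modules as indeterminates. Let $\mathbb K=\mathbb R(g_e:e\in\mathcal E)$, and write $\nabla f\in\mathbb K^{\mathcal E}$ for the gradient of $f\in\mathbb K$. Linear combinations are taken over $\mathbb K$.

**Lemma 2.1.**

*(a) If every module is a rational function of entries, the EMP is valid.*

*(b) Let $F$ be a set of modules and entries whose values determine $g_e$ for almost all constant gains. Then $\nabla g_e$ is a linear combination of the gradients of $F$. In particular, the gradients of the entries of a valid EMP span $\mathbb K^{\mathcal E}$.*

**Proof.** (a) Clearing denominators gives identities that hold for every network matrix consistent with the digraph. The denominators are nonzero polynomials in the modules, so they are nonzero transfer functions for almost all parameters.

(b) Suppose not. Outside a proper algebraic subset of $\mathbb R^{\mathcal E}$, the Jacobian of $F$ then has constant rank, and appending $\nabla g_e$ raises this rank. By the constant rank theorem, $g_e$ is not constant on the level set of $F$ through any such point. ∎

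## 3 The width of an EMP

In this section we define width, relate it to decompositions, and state the main result.

**Definition 1.** A valid EMP has **width at most $k$** if the edges can be ordered so that each $\nabla g_e$ is a linear combination of the gradients of the earlier modules and of at most $k$ entries. The least cardinality of such an EMP is denoted by $\nu_k$.

By Lemma 2.1(b), this covers every procedure, linear or not, that determines each module from earlier modules and at most $k$ entries. Our upper bounds use explicit rational formulas.

**Lemma 3.1.** *Let $P$ be the only path from an excited node $s$ to a measured node $t$, and let each node of $P$ be excited or measured. Then each module on $P$ is a rational function of at most three entries.*

**Proof.** Let $\pi(w)$ be the product of the modules on $P$ from $s$ to $w$. Every subpath of $P$ is the only path between its ends. Hence $\pi(w)=T_{ws}$ if $w$ is measured, and $\pi(w)=T_{ts}/T_{tw}$ if $w$ is excited. Finally, $g_{(i,j)}=\pi(j)/\pi(i)$. ∎

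**Proposition 3.1.**

*(a) Every DAG satisfies $\nu_1\le2n$, and every 1-path DAG satisfies $\nu_3=\nu^*=n$.*

*(b) The EMP produced by Algorithm 1 of [1] has width at most three.*

*(c) Let $\mathcal E_1,\mathcal E_2,\dots$ partition $\mathcal E$. Suppose that the modules of each $\mathcal E_j$ are generically determined by those of the earlier pieces and by the entries that depend only on $\mathcal E_1\cup\dots\cup\mathcal E_j$. Then the width is at most $\max_j|\mathcal E_j|$.*

**Proof.** Number the nodes in topological order. If $i$ is excited and $j$ is measured, then $T_{ji}-g_{(i,j)}$ involves only edges $(i',j')$ with $j'-i'<j-i$. Such edges $(i,j)$ can thus be found in order of increasing $j-i$, with one entry each, once all other edges are known.

(a) The first claim follows by doubling every node. For the second, excite the sources, measure all other nodes and apply Lemma 3.1.

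(b) The algorithm excites the root of each selected IT, measures its leaves and gives its other nodes a signal. Lemma 3.1 therefore applies to all edges of the ITs. Steps 9–12 excite the tail and measure the head of every other edge.

(c) By Lemma 2.1(b), the gradients of the stated entries, restricted to $\mathcal E_j$, span $\mathbb K^{\mathcal E_j}$. Choose a basis among them. ∎

Let $\rho_p(\Delta,k)$ be the supremum of $\nu_k/\nu^*$ over all $p$-path DAGs of degree at most $\Delta$.

**Theorem 3.1.** *Let $\Delta\to\infty$ and $k=k(\Delta)\ge1$. Then*
$$\rho_2(\Delta,k)\longrightarrow\begin{cases}2&\text{if } k=o(\log\Delta),\\ 3/2&\text{if } \log\Delta=o(k)\text{ and }k=o(\log^3\Delta),\\ 1&\text{if } \log^3\Delta=o(k).\end{cases}$$
*Moreover, there is an absolute constant $c>0$ such that $\rho_3(\Delta,k)\ge1+c$ for all $\Delta\ge9$ and all $k\ge1$.*

This follows from Proposition 3.1(a) and Theorems 4.1, 5.1 and 6.1.

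## 4 Upper bounds for 2-path DAGs

In this section the network is a 2-path DAG with a valid EMP. We show that identification reduces to linear equations with at most two unknowns each, and we bound the distances in the graph of these equations.

A *2-path PPN* consists of two distinct paths, its *branches*, which have the same ends and no other common node. In a 2-path DAG, two distinct paths with the same ends differ between exactly one pair of consecutive common nodes, since two such places would give four paths. They therefore consist of a common initial part, the two branches of a PPN, and a common final part. It follows that a path contains at most one branch, and that it is the only path between its ends if it contains none.

**Definition 2.** An edge is **easy** if its module is a rational function of at most six entries, and **hard** otherwise.

The next lemma is an embedded counterpart of the PPN criterion of [6].

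**Lemma 4.1.** *Every path contains at most one hard edge. If a branch $\beta$ contains a hard edge $e$, then the internal nodes of $\beta$ before $e$ are not excited, and those after $e$ are not measured.*

**Proof.** It suffices to consider a path $P$ from a source $s$ to a sink $t$. If $P$ contains no branch, apply Lemma 3.1. Otherwise let $\beta$ be its branch, running from $v$ to $v'$. For $w\in P$, let $\pi(w)$ and $\pi'(w)$ be the products of the modules on $P$ before and after $w$.

Call $w$ *early* if it is at or before $v$, or is a measured internal node of $\beta$. Call $w$ *late* if it is at or after $v'$, or is an excited internal node of $\beta$. Every node of $P$ is early or late.

For an early node, $\pi(w)=T_{ws}$ if $w$ is measured, and $\pi(w)=T_{ts}/T_{tw}$ otherwise. For a late node, $\pi'(w)=T_{tw}$ if $w$ is excited, and $\pi'(w)=T_{ts}/T_{ws}$ otherwise. Since
$$g_{(i,j)}=\pi(j)/\pi(i)=\pi'(i)/\pi'(j),$$
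an edge with two early ends or two late ends is easy.

Suppose that an excited internal node $b$ of $\beta$ is at or before a measured internal node $c$. Then the product along all of $P$ is
$$\pi(w)\pi'(w)=T_{cs}T_{tb}/T_{cb}.$$
These three further entries convert $\pi'$ into $\pi$, so every edge of $P$ is easy.

Otherwise no node is both early and late, and all early nodes precede all late ones. Only the edge from the last early node to the first late node can then be hard. ∎

**Definition 3.** Two distinct hard edges are **linked** if they lie on two paths with the same ends. The **link graph** has the hard edges as its vertices and the links as its edges.

By Lemma 4.1, linked edges lie on the two branches of a PPN, which we say *carries* the link. Each entry is an affine function of at most two hard modules, with coefficients that involve only easy modules. If there are two, they are linked. Conversely, every link arises from an entry, as one sees by extending its two paths to a source and a sink.

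Hence, once the easy modules and one module of a component of the link graph are known, the rest of that component follows with one entry per module.

**Lemma 4.2.** *In a component $Q$ of diameter $D$, some module can be found from the easy modules and at most $2D+1$ entries.*

**Proof.** This is clear if some entry depends on exactly one module of $Q$. Otherwise take a breadth-first spanning tree of $Q$, and choose one entry for each of its links. Restricted to $Q$, their gradients are independent and span a hyperplane of $\mathbb K^Q$.

By Lemma 2.1(b), some further entry has its restricted gradient outside this hyperplane. This entry and the entries on the tree path between its two hard edges give $j\le2D+1$ independent linear equations in $j$ unknowns. ∎

For a component $Q$, let $Z(Q)$ be the set of all internal nodes of the PPNs that carry its links. The cubic bound in the next lemma is the origin of the threshold $\log^3\Delta$.

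**Lemma 4.3.** *If $|Z(Q)|\le L$, then $Q$ has diameter at most $4L^3+1$. If all nodes are excited, its diameter is at most $L+1$.*

**Proof.** Write $Z=Z(Q)$, and consider the interior vertices of a shortest path in $Q$.

Suppose that a hard edge is itself a branch. It then lies in no other branch, so it can be linked only to the hard edge of the opposite branch. It cannot be an interior vertex. Hence each interior vertex, as an edge of the DAG, has at least one end in $Z$.

If all nodes are excited, Lemma 4.1 shows that a hard edge on a branch is the first edge of that branch. All members of $Q$ then have the same tail, and the interior vertices have distinct heads in $Z$. This proves the second claim.

In general, at most $L(L-1)/2$ interior vertices have both ends in $Z$. Call each of the others *entering* if only its head is in $Z$, and *leaving* if only its tail is. In a PPN from $v$ to $v'$ that carries a link of $Q$, an entering edge has tail $v$ and a leaving edge has head $v'$. Consecutive entering edges therefore share their tail, and a run of them has at most $L$ members. The same bound holds for runs of leaving edges.

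Give the label $(x,y)\in Z^2$ to a link of the shortest path that joins an entering edge $e=(v,x)$ to a leaving edge $e'=(y,v')$. Suppose that a second link of the path, disjoint from the first, has the same label. Let it join $f=(z,x)$ to $f'=(y,z')$.

The first PPN contains a path from $v$ to $y$, and the second contains a path from $x$ to $z'$. Thus one path from $v$ to $z'$ contains $e$ and another contains $f'$. So $e$ and $f'$ are linked, and by symmetry so are $f$ and $e'$. This gives a 4-cycle among the vertices of a shortest path, which is impossible.

Links with the same label thus pairwise share a vertex, so each label occurs at most twice. For $L\ge1$, the entering and leaving edges form at most
$$1+L(L-1)/2+2L^2\le3L^2$$
runs. The number of interior vertices is at most $3L^3+L(L-1)/2\le4L^3$. ∎

**Theorem 4.1.** *Consider a 2-path DAG of degree at most $\Delta$. Let $0<\varepsilon\le1$ and $L=\lceil(2/\varepsilon)\ln(2\Delta/\varepsilon)\rceil$.*

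*Every valid EMP can be given width at most $11L^3$ by adding at most $\varepsilon n$ signals. If it excites all nodes or measures all nodes, width at most $2L+3$ can be reached in this way. Consequently,*
$$\nu_{11L^3}\le(1+\varepsilon)\nu^*,\qquad \nu_{2L+3}\le\left(\tfrac32+\varepsilon\right)\nu^*.$$

**Proof.** Call a component $Q$ *large* if $|Z(Q)|>L$. There are at most $|\mathcal E|\le\Delta n$ components. Select each node independently with probability $\varepsilon/2$. For a large component, the selection misses $Z(Q)$ with probability at most $e^{-\varepsilon L/2}\le\varepsilon/(2\Delta)$. Add one node of each missed set $Z(Q)$.

The expected number of selected nodes is at most $\varepsilon n$. Fix an outcome with at most this many, and double the selected nodes. Each costs at most one signal.

Now find the easy modules first. Each large component has a member on a branch with a doubled internal node. By Lemma 4.1, applied to the enlarged EMP, this member has become easy. In each other component, Lemmas 4.2 and 4.3 give a first module from at most $8L^3+3\le11L^3$ entries. If all nodes are excited, $2L+3$ entries suffice, and $2L+3\ge6$ because $L\ge2$. The remaining modules follow along the links. The case where all nodes are measured follows by reversing the edges.

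For the last claims, start from a minimal EMP $(\mathcal B,\mathcal C)$ and use $n\le\nu^*$. For the second inequality, first pass to the smaller of the valid EMPs $(\mathcal V,\mathcal C)$ and $(\mathcal B,\mathcal V)$. Its cardinality is at most $n+\nu^*/2$. ∎

**Comment.** The width in Theorem 4.1 does not depend on $n$. The theorem improves a given valid EMP; it does not provide a way to find a minimal one.

## 5 Lower bounds for 2-path DAGs

In this section we show that both thresholds of Theorem 4.1 have the right order in $\Delta$. We construct small networks whose link graph is a long cycle, and then superpose many copies of them.

A *three-layer DAG* has its nodes in layers $\mathcal V_1,\mathcal V_2,\mathcal V_3$, with every edge going to a higher layer. An edge from $\mathcal V_1$ to $\mathcal V_3$ is *direct*. A *cell* is a pair $(s,t)\in\mathcal V_1\times\mathcal V_3$ with no direct edge.

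Given an EMP, an edge is *hidden* if it enters an unmeasured node of $\mathcal V_2$ or leaves an unexcited node of $\mathcal V_2$. For a set $W$ of hidden edges and a pair $p=(s,t)\in\mathcal V_1\times\mathcal V_3$, let $J_p\in\mathbb K^W$ be the restriction of $\nabla T_{ts}$ to $W$.

**Lemma 5.1.** *Consider a three-layer DAG in which each direct edge is parallel to at most one other path, and a valid EMP of width at most $k$. For every nonempty set $W$ of hidden edges, some unit vector of $\mathbb K^W$ is a linear combination of at most $k$ vectors $J_p$ with $p$ a cell.*

**Proof.** Since $\mathcal B\cup\mathcal C=\mathcal V$, no path contains two hidden edges. So $J_p$ has at most one nonzero coordinate when $p$ is a direct edge.

Let $W^+$ consist of $W$ and the direct edges $p$ with $J_p\ne0$. Let $e$ be the first member of $W^+$ in the ordering of Definition 1, and restrict the relation for $\nabla g_e$ to $W^+$.

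The earlier modules contribute nothing. A nonconstant entry with one end in $\mathcal V_2$ is a single module that is neither hidden nor direct, so it contributes nothing either. What remains is a combination of at most $k$ gradients $\nabla T_{ts}$ with $s\in\mathcal V_1$ and $t\in\mathcal V_3$.

A direct module occurs only in its own entry. Hence the entry of a direct edge $p\in W^+$ has coefficient $1$ if $p=e$, and $0$ otherwise. On $W$, the terms from cells therefore sum to the unit vector of $e$ if $e\in W$, and to $-J_e$ if $e$ is direct. Both are nonzero multiples of a unit vector. ∎

**Definition 4.** Consider a three-layer 2-path DAG without direct edges, whose middle layer is partitioned into $X\neq\emptyset$ and $Y$. The edges entering $X$ or leaving $Y$ are *ring edges*; each path of two edges contains exactly one. The pairs $(s,t)$ joined by two paths are *ring pairs*. The DAG is a **ring of length $\lambda\ge3$** if the following hold.

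1. When each ring pair is viewed as joining the ring edges on its two paths, the ring pairs form a single cycle of length $\lambda$ through all ring edges.
2. Some edge that is not a ring edge lies on exactly one of these $2\lambda$ paths.

The transfer functions of the ring pairs are $\lambda$ linear forms in the ring modules, with the other modules as coefficients. Their determinant is a signed sum of two monomials, which are distinct by property 2. This system is therefore nonsingular.

**Lemma 5.2.** *There are rings of the following two kinds. Each has $\ell$ middle nodes and at most $\ell^2$ other nodes.*

*(a) For every $\ell\ge3$, a ring with $Y=\emptyset$ and length $\ell$.*

*(b) For every $q\ge2$, a ring with $\ell=7q+4$ and length $2q(q+1)(q+3)$.*

**Proof.** (a) Join a source $s$ to $x_1,\dots,x_\ell$. For each $i$ modulo $\ell$, add a sink $t_i$ with in-neighbors $x_i$ and $x_{i+1}$.

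(b) Let $X$ consist of $x_1,\dots,x_q$ and of nodes $a_i,b_i$ indexed modulo $2q+2$. Let $Y$ consist of nodes $y_i$ indexed modulo $2q$. Put $m=2q(q+1)$, the least common multiple of these two moduli. Add the following nodes.

- For each $j$ modulo $m$, a source $s_j$ with out-neighbors $a_j,x_1,\dots,x_q,b_j,y_j,y_{j+1}$.
- For each $j$ modulo $m$, a sink $t_j$ with in-neighbors $a_j,b_{j-1},y_j$.
- For each of the pairs $\{a_i,x_1\}$, $\{x_i,x_{i+1}\}$ with $i<q$, and $\{x_q,b_i\}$, an auxiliary sink with these two in-neighbors.

There are $4q^2+9q+3\le\ell^2$ sources and sinks.

Consider the paths from $s_j$ to $t_{j+d}$. There is one through $Y$ exactly when $d\equiv0$ or $1\pmod{2q}$. There is one through $X$ exactly when $d\equiv0$ or $1\pmod{2q+2}$. There are no others. Both moduli are even, so two paths occur exactly when $d\equiv0$ or $1\pmod m$.

An auxiliary sink is joined to $s_j$ by two paths exactly when its in-neighbors are consecutive in the list $a_j,x_1,\dots,x_q,b_j$. The ring pairs thus join the consecutive terms of
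$$(y_j,t_j),\ (s_j,a_j),\ (s_j,x_1),\ \dots,\ (s_j,x_q),\ (s_j,b_j),\ (y_{j+1},t_{j+1}).$$
As $j$ varies, these sequences form one cycle of length $m(q+3)$. The edge $(s_0,y_0)$ satisfies property 2. ∎

Doubling a single node breaks a ring. The next construction makes it expensive to break all rings at once.

**Lemma 5.3.** *For every $\varepsilon\in(0,1)$ there is a constant $A>1$ with the following property. Take a ring of length $\lambda$ with $\ell$ middle nodes and at most $\ell^2$ other nodes. Put $\kappa=1$ if $Y=\emptyset$ and $\kappa=2$ otherwise. Then there is a three-layer 2-path DAG with $n\le A^\ell$ nodes such that*
$$\nu^*=n,\qquad\nu_{\lambda-1}\ge\left(1+\tfrac1\kappa-\varepsilon\right)n.$$

**Proof.** Put $r=\lceil2/\varepsilon\rceil$, $h=8\ell^4r^{2\ell}$ and $N=4hr^\ell$. Take disjoint sets $\bar X$ and $\bar Y$ of size $h$. If $\kappa=1$, omit $\bar Y$ and all conditions on it.

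**Part 1: placements.** A *placement* is an injection that sends $X$ into $\bar X$ and $Y$ into $\bar Y$. We claim that there are at most $N$ placements with two properties:

- any two images share at most one point;
- for all $X'\subseteq\bar X$ and $Y'\subseteq\bar Y$, each of size at least $h/r$, some image lies in $X'\cup Y'$.

Draw $N$ maps in turn, choosing the image of each node uniformly and independently in the appropriate set. Keep a map if it is injective and shares at most one point with each image kept so far. Given the past, a map is rejected with probability at most
$$\frac{\ell^2}{h}+N\,\frac{\ell^2}{2}\Big(\frac{\ell}{h}\Big)^2\le\frac{r^{-\ell}}2 .$$
For fixed $X'$ and $Y'$, each draw is therefore kept and lies in $X'\cup Y'$ with conditional probability at least $r^{-\ell}/2$. All draws fail with probability at most $e^{-Nr^{-\ell}/2}=e^{-2h}$. There are at most $4^h<e^{2h}$ choices of $(X',Y')$, which proves the claim.

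**Part 2: the network.** Form a *block* with middle layer $\bar X\cup\bar Y$. For each placement, attach a fresh copy of the sources and sinks of the ring to its image. Give each $x\in\bar X$ a private sink, and each $y\in\bar Y$ a private source.

Two images share at most one point. Hence at most two paths join a first-layer node to a third-layer node, and there are two only for a ring pair of a single placement.

Let $\tau\le N\ell^2+2h$ be the total size of the first and third layers of the block. Take $\tau$ copies $S_i$ of the first layer and $\tau$ copies $U_j$ of the third. Between each $S_i$ and each $U_j$, insert a separate copy of the middle layer, wired as in the block. Finally, add a direct edge for every pair in $\mathcal V_1\times\mathcal V_3$ that is joined by at most one path.

The result is a connected 2-path DAG whose cells are exactly the ring pairs. It has $n=\tau^2(\kappa h+1)\le A^\ell$ nodes, for a suitable $A$ depending only on $r$.

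**Part 3: a minimal EMP.** Excite $\mathcal V_1$ and all copies of $\bar X$. Measure $\mathcal V_3$ and all copies of $\bar Y$. Every module other than the ring modules and the direct ones is an entry. The ring modules follow from the nonsingular systems of their rings, and each direct module then follows from its own entry. By Lemma 2.1(a), $\nu^*=n$.

**Part 4: the lower bound.** The private sinks and the direct edges make every node in a copy of $\bar X$ a dource or a source. Likewise, every node in a copy of $\bar Y$ is a dink or a sink. So every valid EMP contains the EMP of Part 3.

Consider one of width less than $\lambda$. Suppose that, in some copy of the middle layer, at least $h/r$ nodes of $\bar X$ are unmeasured and at least $h/r$ nodes of $\bar Y$ are unexcited. By Part 1, all ring edges of some placed ring are hidden. Let $W$ be the set of these edges.

The cells with $J_p\ne0$ are the $\lambda$ ring pairs of this ring. Fewer than $\lambda$ of them form disjoint paths in its cycle. Going along these paths, we can choose a vector with all coordinates nonzero that is orthogonal to all the corresponding $J_p$. Their span therefore contains no unit vector, which contradicts Lemma 5.1.

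Every copy of the middle layer thus contains at least $(1-1/r)h$ doubled nodes. Since $h\ge r$,
$$\frac{\nu_{\lambda-1}}{n}\ge1+\frac{(1-1/r)h}{\kappa h+1}\ge1+\frac1\kappa-\frac2r\ge1+\frac1\kappa-\varepsilon.\qquad∎$$

**Theorem 5.1.** *For every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ such that, for all sufficiently large $\Delta$, each of the following holds for some three-layer 2-path DAG with $n\le\Delta$ nodes and $\nu^*=n$.*

*(a) $\nu_k\ge(2-\varepsilon)n$ for all $k\le c_\varepsilon\log\Delta$.*

*(b) $\nu_k\ge(3/2-\varepsilon)n$ for all $k\le c_\varepsilon\log^3\Delta$.*

**Proof.** Apply Lemma 5.3 to each family of rings in Lemma 5.2, with the largest admissible $\ell\le\log_A\Delta$. ∎

**Comment.** By Proposition 3.1(b), the algorithm of [1] returns at least $(2-\varepsilon)\nu^*$ signals on the networks in (a), however its free choices are made.

## 6 A lower bound for 3-path DAGs

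In this section we show that Theorem 4.1 has no analogue with three paths. We start from a standard construction of expanders [13]. Here $\Gamma(K)$ denotes the set of neighbors of $K$.

**Lemma 6.1.** *There is $\gamma\in(0,1)$ such that, for infinitely many $N$, some connected bipartite graph with sides $I,U$ of size $N$ has degrees at most three, has a perfect matching, and satisfies $|\Gamma(K)|\ge\frac74|K|$ for all $K\subseteq I$ with $|K|\le\gamma N$.*

**Proof.** Take the union of three random perfect matchings, and let $|K|=j\le N/4$. Each of the $2j$ edges at $K$ in the last two matchings repeats a neighbor with conditional probability at most $3j/(N-j)\le4j/N$. Expansion fails only if there are more than $5j/4$ repeats. The total probability of failure is at most
$$\sum_{1\le j\le\gamma N}(eN/j)^j\,4^j\,(4j/N)^{5j/4}\le\sum_{j\ge1}(62\gamma^{1/4})^j,$$
which is less than one for small $\gamma$.

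Now pass to a connected component. It has a perfect matching and inherits the expansion. In particular, it has more than $\gamma N$ vertices on each side. ∎

**Theorem 6.1.** *There are an absolute constant $c>0$ and infinitely many three-layer 3-path DAGs of degree at most nine with $\nu^*=n$ and $\nu_{cn}>(1+c)n$.*

**Proof. Part 1: the network.** Take the graph of Lemma 6.1. Create a source $s_i$ and a sink $t_i$ for each $i\in I$. Create a middle node $y_u$, a sink $t_u$ and an edge $y_u\to t_u$ for each $u\in U$. For each edge $iu$, create a middle node $x_{iu}$ and the edges
$$s_i\to x_{iu},\qquad x_{iu}\to t_i,\qquad x_{iu}\to t_u,\qquad s_i\to y_u .$$
Make $x_{iu}$ a dource by adding a private sink with in-neighbors $x_{iu}$ and $s_i$. Make $y_u$ a dink by adding a private source with out-neighbors $y_u$ and $t_u$. This is a 3-path DAG of degree at most nine with $n\le11N$ nodes. Each direct edge is parallel to one other path.

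Every valid EMP excites the sources and the $x_{iu}$, and measures the sinks and the $y_u$. With these $n$ signals alone, the hidden modules are $\xi_{iu}=g_{(s_i,x_{iu})}$ and $\zeta_u=g_{(y_u,t_u)}$. The cells with a nonzero transfer function give
$$T_{t_us_i}=a_{iu}\xi_{iu}+b_{iu}\zeta_u,\qquad T_{t_is_i}=\sum_{u\in\Gamma(i)}c_{iu}\xi_{iu},$$
where the coefficients are distinct modules, each of which is an entry.

Eliminating the $\xi_{iu}$ leaves the matrix with elements $-c_{iu}b_{iu}/a_{iu}$. Its nonzero elements are algebraically independent and include a perfect matching, so it is nonsingular. The direct modules follow from their own entries. Hence $\nu^*=n$.

**Part 2: the lower bound.** Put $\delta=\gamma/40$, and consider a valid EMP of cardinality at most $n+\delta N$ and width at most $k$. Let $R$ be the set of $u\in U$ for which $y_u$ or some $x_{iu}$ is doubled. Then $|R|\le\delta N$.

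Choose $K_0\subseteq I$ of maximum size subject to
$$|K_0|\le\gamma N,\qquad|\Gamma(K_0)\setminus R|\le\tfrac53|K_0| .\tag{1}$$
Expansion gives $|K_0|\le12|R|\le12\delta N$. Since $37\delta<1$, the set $U_0=U\setminus(R\cup\Gamma(K_0))$ is nonempty. Let $W$ consist of the edges with modules $\zeta_u$ and $\xi_{iu}$ for $u\in U_0$. All of these are hidden.

Let $\mathbf e_u$ be the unit vectors of $\mathbb K^{U_0}$. Define a linear map $\mathbb K^W\to\mathbb K^{U_0}$ by sending the unit vector of $\zeta_u$ to $\mathbf e_u$, and that of $\xi_{iu}$ to $-(b_{iu}/a_{iu})\mathbf e_u$. This map annihilates every $J_{(s_i,t_u)}$. It sends $J_{(s_i,t_i)}$ to a vector with support exactly $\Gamma(i)\cap U_0$.

By Lemma 5.1, some $\mathbf e_u$ is a combination of these vectors over a nonempty set $K\subseteq I$ with $|K|\le k$. We may assume that all vectors and coefficients used are nonzero. In particular, $K\cap K_0=\emptyset$.

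All members of $\Gamma(K)\cap U_0$ except one have at least two neighbors in $K$. The size of $\Gamma(K)\cap U_0$ is therefore $1$ if $|K|=1$, at most $3$ if $|K|=2$, and at most $(3|K|+1)/2$ in general. In each case it is at most $\frac53|K|$.

Thus $K_0\cup K$ satisfies the second condition in (1). By maximality it violates the first, so
$$k\ge|K|>\gamma N-12\delta N\ge\gamma N/2 .$$
The theorem follows with $c=\gamma/440$. ∎

## 7 A tutorial example

Consider the ring of Lemma 5.2(a) with $\ell=4$. It has nine nodes and twelve edges, and
$$T_{t_is}=g_{(x_i,t_i)}\,g_{(s,x_i)}+g_{(x_{i+1},t_i)}\,g_{(s,x_{i+1})},\qquad i\bmod4 .$$

The IT of $s$ ends at the nodes $x_i$, because each sink is reached from $s$ twice. The algorithm of [1] therefore measures every $x_i$ as a leaf of this IT, and excites it as the root of its own IT. It returns $13$ signals.

Exciting $s,x_1,\dots,x_4$ and measuring the sinks is valid with $9$ signals. This is the only valid EMP of that cardinality, since measuring an $x_i$ instead of exciting it leaves fewer than twelve nonconstant entries. Its link graph is a 4-cycle, and the four displayed equations must be solved together. Its width is four.

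Measuring $x_1$ as well reveals $g_{(s,x_1)}$, after which the equations can be solved one at a time. Hence $\nu_1=\nu_3=10$ and $\nu_4=\nu^*=9$.

Here one extra signal removes the need for a large step. Lemma 5.3 shows that this repair becomes expensive when exponentially many rings overlap. Theorem 4.1 shows that it stays cheap when the rings are long enough in relation to the degree.

## 8 Conclusion

We have measured the cost of identifying a DAG in steps that each use a limited number of transfer functions. With at most two paths between any two nodes, the worst-case ratio to a minimal EMP falls from $2$ to $3/2$ at width of order $\log\Delta$, and from $3/2$ to $1$ at width of order $\log^3\Delta$. With three paths, a constant loss can persist up to width proportional to $n$, even at bounded degree.

Two questions remain open. We have not determined the ratio inside the transition windows $k=\Theta(\log\Delta)$ and $k=\Theta(\log^3\Delta)$. Nor have we determined the exact ratio for three paths, where our constant $c$ is small and not optimized.
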